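# The Exact Worst-Case Rate of a Smoothing Newton Method for the Generalized Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Sheng, and Yin proposed a smoothing Newton method for the generalized complementarity problem over a polyhedral cone. If the constraints active at the solution are linearly dependent, the hypothesis of their superlinear convergence theorem fails and the Newton matrix can be singular. We ask what the method does then. For strongly monotone problems with locally Lipschitz derivatives, we show that the Newton equation is always solvable. With the least-norm Newton point, the error after $k$ iterations is $O(k^{-3/4})$ on every polyhedral cone. This rate is attained by $C^\infty$ data on the $\ell_1$-norm cone in $R^7$. We also classify the nonzero faces of a minimally described cone. On a simple face, convergence is quadratic for all such problems. On every other nonzero face, it can fail to be even R-linear. The slow examples use specially constructed nonlinear data and starting points with a small smoothing parameter.

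## 1. Introduction

Given $F,G:R^n\to R^n$, the generalized complementarity problem (GCP) asks for $x^*$ with

$$F(x^*)\in\mathcal K,\qquad G(x^*)\in\mathcal K^\circ,\qquad F(x^*)^TG(x^*)=0. \tag{1}$$

Here $A\in R^{s\times n}$, $B\in R^{t\times n}$ (possibly $t=0$), and

$$\mathcal K=\{u\mid Au\ge0,\ Bu=0\},\qquad \mathcal K^\circ=\{A^T\lambda+B^T\nu\mid\lambda\ge0\}. \tag{2}$$

Ma, Sheng, and Yin [1] rewrite (1) as a system of equations, using a smoothing of the Fischer-Burmeister function [2] studied in [3]. They solve the system by a one-step smoothing Newton method of the kind introduced in [4]. Their smoothing changes the Fischer-Burmeister function only inside a small disk, so it does not regularize dependent constraints (Remark 4). Such dependence is often unavoidable. For instance, four facets meet along each extreme ray of the $\ell_1$-norm cone in $R^4$.

Fast convergence with dependent constraints is known for other methods. Ralph and Wright [5] obtain it for an interior-point method under hypotheses that include strict complementarity. The LP-Newton method [6] solves a linear program at each step. For the Fischer-Burmeister function, Behling et al. [7] reach order at least $1.5$ with constrained Levenberg-Marquardt subproblems; see also [8]. Recently, Ding, Feng, and Li [9] obtained global and superlinear convergence for degenerate polyhedral projection by moving the dual iterate to an extreme point before each Newton step. On the negative side, attraction to critical multipliers, at which the local error bound fails, is known to slow Newton methods to a linear rate [10]. We know of no result that determines the worst-case rate of an uncorrected Fischer-Burmeister-type Newton method with dependent constraints.

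We determine it for the method of [1]. Suppose that $F$ is a diffeomorphism, $G\circ F^{-1}$ is strongly monotone, and $F',G'$ are locally Lipschitz. At singular Newton matrices we take the least-norm Newton point.

(a) On every cone (2), the iterates converge globally and $\|x^k-x^*\|=O(k^{-3/4})$. No constraint qualification, regularization, or gradient step is needed (Theorems 8 and 10).

(b) The exponent $3/4$ cannot be improved, even for $C^\infty$ data with strict complementarity, a local error bound, and nonsingular Newton matrices (Theorem 11).

(c) For a minimally described cone, the method is superlinear for all problems solved on a given nonzero face exactly when that face is simple (Corollary 12).

The negative results hold for every sufficiently small initial smoothing parameter and a suitably chosen starting point.

Two ideas are borrowed. The upper bound rests on the boundedness of weighted least-squares solutions, due to Dikin, Stewart, and Todd [11–13]. The lower bounds prescribe the iterates first and interpolate the data afterwards, as Cartis, Gould, and Toint [14] do in unconstrained minimization.

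Section 2 collects estimates for the smoothing function and for linear systems. Section 3 states the algorithm and shows that it is well defined. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

Norms are Euclidean unless marked otherwise. We write $A_i$ for row $i$ of $A$ and $P$ for the orthogonal projector onto $\ker B$. Positive definite matrices need not be symmetric. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Preliminaries

For $\mu>0$, the smoothing function is

$$\phi(\mu,a,b)=\begin{cases}a+b-\sqrt{a^2+b^2},&\sqrt{a^2+b^2}\ge\mu,\\[2pt] a+b-\dfrac{a^2+b^2}{2\mu}-\dfrac\mu2,&\sqrt{a^2+b^2}<\mu.\end{cases} \tag{3}$$

The first line extends it continuously to $\mu=0$. It is positively homogeneous in $(\mu,a,b)$. Put

$$R=\max\{\mu,\sqrt{a^2+b^2}\},\quad(\alpha,\beta)=\frac{(a,b)}R,\quad p=1-\alpha,\quad q=1-\beta,\quad\psi=\frac{1-\alpha^2-\beta^2}2. \tag{4}$$

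**Lemma 1.** *Let $y=(\mu,a,b)$ with $\mu>0$.*

(i) *$\nabla\phi(y)=(-\psi,p,q)$ and $\phi(y)=pa+qb-\psi\mu$. Moreover, $p,q\in[0,2]$, $p+q\ge2-\sqrt2$, and $0\le\psi\le q$.*

(ii) *$|\phi(y)|\le3R\sqrt q$.*

(iii) *If $b\ge\mu$, then $\psi=0$ and $q\le a^2/(2b^2)$. If $a\ge\mu$, then $\psi=0$ and $p\le b^2/(2a^2)$.*

(iv) *If $y+d$ has positive first component, then $|\phi(y+d)-\phi(y)-\nabla\phi(y)^Td|\le2\|d\|^2/R$.*

(v) *$|\min\{a,b\}|\le2|\phi(y)|+\mu$.*

*Proof.* Part (i) follows from differentiation, Euler's identity, and $\psi\le(1-\beta^2)/2\le q$.

In both cases of (3) we have $\phi=R(\alpha-(\alpha^2+q^2)/2)$. Since $\alpha^2+q^2\le2q$, this gives (ii). Part (iii) follows from $1-(1+w)^{-1/2}\le w/2$ for $w\ge0$.

For (iv), let primes refer to a second point $y'$. Then

$$R\,[(\alpha,\beta)-(\alpha',\beta')]=(a,b)-(a',b')+(R'-R)(\alpha',\beta'),$$

and the right side has norm at most $2\|y-y'\|$. Also $|\psi-\psi'|\le\|(\alpha,\beta)-(\alpha',\beta')\|$. Hence $\|\nabla\phi(y')-\nabla\phi(y)\|\le2\sqrt2\|y-y'\|/R$, and integration gives (iv).

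Part (v) follows from $|\phi(\mu,a,b)-\phi(0,a,b)|\le\mu/2$ and Tseng's inequality $(2-\sqrt2)|\min\{a,b\}|\le|\phi(0,a,b)|$ [15]. □

For $z=(\mu,x,\lambda,\nu)$ with $\mu\ge0$, define

$$H(z)=\begin{pmatrix}e^\mu-1\\ \big(\phi(\mu,A_iF(x),\lambda_i)\big)_{i=1}^s\\ BF(x)\\ G(x)-A^T\lambda-B^T\nu\end{pmatrix},\qquad\varepsilon(z)=\|H(z)\|,\qquad\theta(z)=\varepsilon(z)^2. \tag{5}$$

The solutions of (1) are the $x$-components of the zeros of $H$. Note that $\mu\le\varepsilon$. We write $R_i,p_i,q_i,\psi_i$ for the quantities (4) at $(\mu,A_iF(x),\lambda_i)$.

**Assumption 2.** $F$ and $G$ are $C^1$. For every $x$, $F'(x)$ is nonsingular and $M(x)=G'(x)F'(x)^{-1}$ is positive definite.

**Assumption 3.** $F$ is a $C^1$ diffeomorphism of $R^n$, $G$ is $C^1$, and $T=G\circ F^{-1}$ is strongly monotone.

Assumption 2 is the condition on the data used in [1]. It follows from Assumption 3.

**Remark 4.** Lemmas 1(iii) and 3(ii) of [1] assert that $p,q>0$, and that $H'(z)$ is nonsingular under Assumption 2 when $B$ has full row rank. In fact $q=0$ whenever $a=0$ and $b\ge\mu$.

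Let $z^*$ be a zero of $H$ and let $I=\{i\mid A_iF(x^*)=0\}$. Suppose that $A^T\omega+B^T\omega'=0$ for some $\omega\ne0$ supported in $I$. For every $\mu>0$, the vector $(0,0,\omega,\omega')$ lies in the kernel of $H'(\mu,x^*,\lambda^*+\mu\mathbf 1_I,\nu^*)$. Letting $\mu\downarrow0$ gives a singular element of $\partial H(z^*)$. Thus [1, Theorem 8] does not apply, and global convergence also needs a new proof.

The next lemma takes the place of nonsingularity. Part (ii) is a form of the Dikin-Stewart-Todd bound, proved by a sign argument in the spirit of [12].

**Lemma 5.** *Let $\mathcal M$ be a compact set of positive definite matrices. For $M\in\mathcal M$ and $f\in R^n$, consider*

$$Bv=0,\qquad P(Mv-f-A^T\eta)=0. \tag{6}$$

*There is a constant $C$, depending only on $A,B,\mathcal M$, with the following properties.*

(i) *Suppose that (6) holds, $\zeta\ge0$, and each $i$ satisfies $\eta_iA_iv\le0$ or $|A_iv|\le\zeta$. Then $\|v\|\le C(\|f\|+\zeta)$.*

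(ii) *Let $p_i,q_i\ge0$ and $p_i+q_i>0$ for all $i$. Then (6), together with the equations $p_iA_iv+q_i\eta_i=0$, has a solution with $\|v\|+\|\eta\|\le C\|f\|$.*

*Proof.* Let $\mathcal O(\eta)$ be the closed cone of vectors $\eta'$ such that $\eta_i'\eta_i\ge0$ for all $i$ and $\eta_i'=0$ whenever $\eta_i=0$. There are finitely many such cones.

(i) By Carathéodory's theorem, there is $\eta'\in\mathcal O(\eta)$ with $PA^T\eta'=PA^T\eta$ such that the vectors $PA_i^T$ with $\eta'_i\ne0$ are independent. Hence $\|\eta'\|_1\le C\|Mv-f\|$, and

$$v^T(Mv-f)=\eta'^TAv\le C\zeta\|Mv-f\|.$$

The claim follows because $v^TMv\ge c\|v\|^2$.

(ii) First let all $p_i,q_i$ be positive. Eliminating $\eta$ leaves $P(M+A^T\operatorname{diag}(p_i/q_i)A)v=Pf$, which has a unique solution $v\in\ker B$. By (i), $\|v\|\le C\|f\|$. Every nonzero $\eta'\in\mathcal O(\eta)$ satisfies

$$v^TPA^T\eta'=-\sum_i(q_i/p_i)\eta_i\eta_i'<0,$$

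so $PA^T\eta'\ne0$. By compactness, $\|\eta'\|\le C\|PA^T\eta'\|$ on $\mathcal O(\eta)$, and one constant serves for all the cones that arise. Thus $\|\eta\|\le C\|f\|$.

In general, replace $p_i,q_i$ by $p_i+1/m$ and $q_i+1/m$, and take a convergent subsequence of the solutions as $m\to\infty$. □

## 3. Algorithm and Basic Properties

The following is the method of [1], completed by a rule for singular systems.

**Algorithm 6.**

*Step 1.* Fix $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, and $\bar\mu>0$ with $\gamma\bar\mu<1/2$. Put $\kappa=2\sigma(1-2\gamma\bar\mu)\in(0,1)$ and $\rho(z)=\gamma\min\{1,\theta(z)\}$. Take $z^0$ with $\mu_0>0$ and $\mu_0\ge\rho(z^0)\bar\mu$, and set $k=0$.

*Step 2.* Solve

$$H(z^k)+H'(z^k)\Delta z^k=(\rho(z^k)\bar\mu e^{\mu_k},0,0,0). \tag{7}$$

If there are several solutions, take the one for which the *Newton point* $\hat z^k=z^k+\Delta z^k$ has least norm.

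*Step 3.* Let $\tau_k$ be the largest $\tau\in\{1,\delta,\delta^2,\dots\}$ with

$$\theta(z^k+\tau\Delta z^k)\le(1-\kappa\tau)\theta(z^k). \tag{8}$$

*Step 4.* Set $z^{k+1}=z^k+\tau_k\Delta z^k$, increase $k$, and return to Step 2.

In [1], $\mu_0=\bar\mu$. This choice is admissible for all $x^0,\lambda^0,\nu^0$. We abbreviate $\varepsilon(z^k),\theta(z^k),\rho(z^k)$ to $\varepsilon_k,\theta_k,\rho_k$.

Drop the index $k$ and put $\hat u=F(x)+F'(x)\Delta x$. By Lemma 1(i), equation (7) is equivalent to

$$\begin{gathered}\hat\mu=\mu-1+e^{-\mu}+\rho\bar\mu,\qquad p_iA_i\hat u+q_i\hat\lambda_i=\psi_i\hat\mu\quad(1\le i\le s),\\ B\hat u=0,\qquad G(x)+M(x)(\hat u-F(x))=A^T\hat\lambda+B^T\hat\nu.\end{gathered} \tag{9}$$

Since $0<\mu-1+e^{-\mu}\le\mu^2/2$, we have

$$\rho\bar\mu<\hat\mu\le\theta. \tag{10}$$

**Theorem 7.** *Under Assumption 2, equation (7) is solvable whenever $\mu>0$, and $\hat z$ stays bounded when $(\mu,x)$ does. Algorithm 6 generates an infinite sequence with $\mu_k\ge\rho_k\bar\mu>0$. If $\{x^k\}$ is bounded, then so are $\{z^k\}$ and $\{\Delta z^k\}$.*

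*Proof.* Put $\lambda_i^\circ=\psi_i\hat\mu/q_i$ if $q_i>0$, and $\lambda_i^\circ=0$ otherwise. Because $0\le\psi_i\le q_i$,

$$q_i\lambda_i^\circ=\psi_i\hat\mu,\qquad0\le\lambda_i^\circ\le\hat\mu\le\mu+\bar\mu. \tag{11}$$

Apply Lemma 5(ii) with $v=\hat u$, $\eta=\hat\lambda-\lambda^\circ$, and $f=M(x)F(x)-G(x)+A^T\lambda^\circ$. Recover $\hat\nu$ by the pseudoinverse of $B^T$. This gives a solution of (9) with the required bound, and the least-norm solution is no larger.

We continue as in [1]. From (7), $\rho\le\gamma$, and $\rho\le\gamma\varepsilon$, we obtain

$$\theta'(z)\Delta z=-2\theta+2\rho\bar\mu e^\mu(e^\mu-1)\le-2\theta+2\rho\bar\mu(\theta+\varepsilon)\le-2(1-2\gamma\bar\mu)\theta. \tag{12}$$

So Step 3 terminates and $\theta_k$ decreases. By (10) and induction, $\mu_{k+1}\ge\rho_k\bar\mu\ge\rho_{k+1}\bar\mu$. Finally, $\mu_k\le\varepsilon_0$, and $z^k$ is a convex combination of $z^0,\hat z^0,\dots,\hat z^{k-1}$. This proves the last assertion. □

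## 4. Global Convergence and Convergence Rate

**Theorem 8.** *Under Assumption 2, every accumulation point of $\{z^k\}$ is a zero of $H$. Under Assumption 3, $\{z^k\}$ is bounded and $\{x^k\}$ converges to the unique solution of the GCP.*

*Proof.* Suppose that a subsequence converges to $z^*$ with $\theta(z^*)>0$. By Theorem 7, $\mu^*>0$ and $\Delta z^k$ is bounded along the subsequence. The function $\theta$ is $C^1$ near $z^*$. By (12), there is therefore $\bar\tau\in(0,1]$ such that (8) holds for all $\tau\le\bar\tau$ and all large $k$ in the subsequence. Then $\theta_{k+1}\le(1-\kappa\delta\bar\tau)\theta_k$ infinitely often. This forces $\theta_k\to0$, a contradiction.

Now let Assumption 3 hold. Put $u=F(x^k)$ and $m=\min\{Au,\lambda^k\}$, taken componentwise. Since $\varepsilon_k\le\varepsilon_0$, Lemma 1(v) shows that $m$, $Bu$, and

$$g=T(u)-A^T(\lambda^k-m)-B^T\nu^k$$

are bounded independently of $k$. The system $Aw\ge m$, $Bw=Bu$ is solved by $u$. By Hoffman's bound [16], it has a solution with $\|w\|\le C(\|m\|+\|Bu\|)$. The vectors $\lambda^k-m$ and $Au-m$ are nonnegative and orthogonal, so

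$$(T(u)-g)^T(w-u)=(\lambda^k-m)^T(Aw-m)\ge0.$$

Strong monotonicity gives $c\|u-w\|^2\le(g-T(w))^T(u-w)$. Hence $u$ is bounded, and so are $x^k$ and $z^k$. Every accumulation point of $\{x^k\}$ solves (1), and strong monotonicity allows only one solution. □

Near a solution, $\Delta\lambda$ need not be small. The next lemma shows that $\Delta\lambda_i$ can be large only where $q_i$ is small, and that this does not harm $\hat x$.

**Lemma 9.** *Let Assumption 2 hold, let $F',G'$ be locally Lipschitz, and let $x^*$ solve the GCP. There are a ball $U$ around $x^*$ and a constant $C$ such that, whenever $\mu>0$, $x\in U$, and $\varepsilon(z)$ is sufficiently small,*

(i) *$\|x-x^*\|\le C\varepsilon$, and $(\lambda,\nu)$ is within $C\varepsilon$ of a multiplier for $x^*$;*

(ii) *$\|\hat x-x^*\|\le C\theta$, and $|\hat\lambda_i|\le C\theta$ whenever $A_iF(x^*)>0$;*

(iii) *$q_i(\Delta\lambda_i)^2\le C\theta$ for all $i$.*

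*Proof.* Put $u^*=F(x^*)$, $I=\{i\mid A_iu^*=0\}$, and $a=AF(x)$.

(i) The map

$$Q(u,\lambda,\nu)=\big(\min\{Au,\lambda\},\ Bu,\ G(x^*)+M(x^*)(u-u^*)-A^T\lambda-B^T\nu\big)$$

is piecewise affine. Since $M(x^*)$ is positive definite, its zeros are the points $(u^*,\lambda,\nu)$ with $(\lambda,\nu)$ a multiplier for $x^*$. By Robinson's theorem [17], $\operatorname{dist}(w,Q^{-1}(0))\le C\|Q(w)\|$ whenever $\|Q(w)\|$ is small enough. Lemma 1(v) gives

$$\|Q(F(x),\lambda,\nu)\|\le C(\varepsilon+\|x-x^*\|^2).$$

Also $\|x-x^*\|\le C\|F(x)-u^*\|$ near $x^*$. Shrinking $U$ proves (i).

(ii) The $\lambda$-components of the multipliers form a polyhedron $\Lambda\subset R^s_+$ with, say, $m\ge1$ vertices. Choose $\bar\lambda\in\Lambda$ with $\|\lambda-\bar\lambda\|\le C\varepsilon$. It is a convex combination of the vertices plus a nonnegative vector. Hence $\bar\lambda\ge\lambda^*/m$ for some vertex $\lambda^*$. Let $S\subset I$ be the support of $\lambda^*$. There are finitely many vertices, so the constants below do not depend on this choice. Recall also that $\hat z$ is bounded.

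For $i\in S$ we have $\lambda_i\ge c$ and $|a_i|\le C\varepsilon$. Lemma 1(iii) gives $\psi_i=0$ and $q_i=O(\theta)$, so (9) gives $A_i\hat u=O(\theta)$.

For $i\notin I$ we have $a_i\ge c$ and $|\lambda_i|\le C\varepsilon$. In the same way $\psi_i=0$ and $p_i=O(\theta)$, so $\hat\lambda_i=O(\theta)$.

Take $\lambda_i^\circ$ as in (11) for $i\in I$, and put $\lambda_i^\circ=\hat\lambda_i$ for $i\notin I$. By (10), $\lambda^\circ=O(\theta)$. The vectors $v=\hat u-u^*$ and $\eta=\hat\lambda-\lambda^*-\lambda^\circ$ satisfy (6) with $M=M(x)$ and

$$f=A^T\lambda^\circ-\big[G(x)-G(x^*)-M(x)(F(x)-u^*)\big]=O(\theta).$$

We have $A_iv=O(\theta)$ on $S$ and $\eta_i=0$ outside $I$. On $I\setminus S$ we have $p_iA_iv+q_i\eta_i=0$, so $\eta_iA_iv\le0$. Lemma 5(i) now gives $v=O(\theta)$. Since $v=F'(x)(\hat x-x^*)+O(\theta)$, part (ii) follows.

(iii) For $i\in I$, equation (9) gives $q_i\hat\lambda_i=\psi_i\hat\mu-p_iA_iv=O(\theta)$. Together with (ii), this shows that $q_i\hat\lambda_i^2=O(\theta)$ for all $i$.

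It remains to bound $q_i\lambda_i^2$. If $i\notin I$ or $\lambda_i\le\varepsilon$, then $|\lambda_i|\le C\varepsilon$ by (i). Otherwise $\lambda_i>\mu$, and Lemma 1(iii) gives $q_i\lambda_i^2\le a_i^2/2=O(\theta)$. □

**Theorem 10.** *Let Assumption 2 hold and let $F',G'$ be locally Lipschitz. Suppose that $\{x^k\}$ is bounded, as it is under Assumption 3. Then $x^k$ converges to a solution $x^*$, and*

$$\|x^k-x^*\|=O(\mu_k),\qquad\mu_k=O(k^{-3/4}),\qquad\theta_k=O(k^{-1}). \tag{13}$$

*If the rows of $A$ active at $F(x^*)$, together with the rows of $B$, are linearly independent, then $z^k$ converges Q-quadratically.*

*Proof.* By Theorems 7 and 8, $\varepsilon_k\downarrow0$ and some subsequence of $\{x^k\}$ converges to a solution $x^*$. If $k$ is large and $x^k\in U$, then $\hat x^k\in U$ by Lemma 9(ii), and so $x^{k+1}\in U$. Thus Lemma 9 applies for all large $k$, and $x^k\to x^*$.

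The main step is to show that, for large $k$,

$$\tau_k\ge c(\mu_k\varepsilon_k)^{2/3}. \tag{14}$$

Drop the index $k$. We have $\Delta\mu=O(\varepsilon)$ and $\Delta x=O(\varepsilon)$. By Theorem 7 and Lemma 9(iii), the vectors $d_i=(\Delta\mu,A_iF'(x)\Delta x,\Delta\lambda_i)$ satisfy

$$\|d_i\|\le C,\qquad\sqrt{q_i}\,\|d_i\|\le C\varepsilon.$$

Expand $e^\mu$, $F$, and $G$ to first order. Since $\phi$ is globally Lipschitz and the right side of (7) is $O(\theta)$, we obtain for $0<\tau\le1$

$$H(z+\tau\Delta z)=(1-\tau)H(z)+E+O(\tau\theta). \tag{15}$$

Here $E$ is supported in the $\phi$-block, and $|E_i|\le2\tau^2\|d_i\|^2/R_i$ by Lemma 1(iv). By Lemma 1(ii), the factors $R_i$ cancel in the cross term:

$$|H(z)^TE|\le6\tau^2\sum_i\sqrt{q_i}\,\|d_i\|^2\le C\tau^2\varepsilon.$$

Since $R_i\ge\mu$, we also have $\|E\|^2\le C\tau^4/\mu^2$. If $\tau\le c_1(\mu\varepsilon)^{2/3}$, then $\tau\le c_1\varepsilon^{4/3}$, and therefore

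$$\|(1-\tau)H(z)+E\|^2\le\big[(1-\tau)^2+C\tau(c_1\varepsilon^{1/3}+c_1^3)\big]\theta.$$

For small $c_1$, the right side is at most $(1-3\tau/2)\theta$. For large $k$, (15) then gives $\theta(z+\tau\Delta z)\le(1-\tau)\theta$. Thus every such $\tau$ satisfies (8), which proves (14).

For large $k$ we have $\gamma\bar\mu\theta_k\le\mu_k\le\varepsilon_k$. So (14) gives both $\tau_k\ge c\theta_k$ and $\tau_k\ge c\mu_k^{4/3}$. The first inequality yields $\theta_{k+1}\le\theta_k-c\theta_k^2$, whence $\theta_k=O(1/k)$.

To use the second, put $V_k=\mu_k+2\theta_k/\kappa$, so that $\mu_k\le V_k\le C\mu_k$. By (8) and (10),

$$V_{k+1}\le V_k-\tau_k(\mu_k+\theta_k)\le V_k-cV_k^{7/3}.$$

Hence $V_{k+1}^{-4/3}\ge V_k^{-4/3}+c$, and $\mu_k=O(k^{-3/4})$. Moreover, Lemma 9(ii) and (10) give

$$\|x^{k+1}-x^*\|\le(1-\tau_k)\|x^k-x^*\|+C\tau_k\theta_k,\qquad\mu_{k+1}\ge(1-\tau_k)\mu_k+\gamma\bar\mu\tau_k\theta_k.$$

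By induction, $\|x^k-x^*\|/\mu_k$ is bounded. This proves (13).

Under linear independence the multiplier is unique. Let $z^*$ be the corresponding zero of $H$. By Lemma 9(i), $z^k\to z^*$. Lemma 9(ii), (10), and the last equation of (9) give $\hat z^k-z^*=O(\theta_k)$. Since $H$ is locally Lipschitz, $\theta(\hat z^k)=O(\theta_k^2)$ and $\theta_k=O(\|z^k-z^*\|^2)$. So $\tau_k=1$ eventually, and the convergence is Q-quadratic. □

## 5. Sharpness of the Rate

Call the description (2) *minimal* if $B$ has full row rank, $\mathcal K$ spans $\ker B$, and no inequality can be deleted. We assume this throughout the section.

For a face $\mathcal F$ of $\mathcal K$, let $I$ index the rows of $A$ that vanish on $\mathcal F$. A *dependence* is a vector $\omega\in R^s$ supported in $I$ with $PA^T\omega=0$. The face is *simple* if it has no nonzero dependence. Equivalently, the number of facets containing it equals its codimension in $\mathcal K$.

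Every nonzero dependence has at least two negative entries. If it had none, the rows in its support would vanish on $\mathcal K$, hence on $\ker B$, and could be deleted. If it had exactly one, that inequality would follow from the others. By symmetry it also has at least two positive entries.

We say that $\mathcal F$ has *type $N$* if, for some $J\subset I$, the dependences supported in $J$ have a basis $\omega^1,\dots,\omega^N$ with disjoint supports. Every nonsimple face has type 1: take a minimal dependent set.

For an example of type 2, let $\mathcal K=\{(w,y)\in R^6\times R\mid\|w\|_1\le y\}$ and let $\mathcal F$ be the ray through $(0,0,0,0,0,1,1)$. Its dependences are the affine dependences among the vertices of the cube $\{\pm1\}^5$. Take for $J$ the vertices of the two squares $(\pm1,\pm1,1,1,1)$ and $(1,1,\pm1,\pm1,-1)$. These eight points affinely span $R^5$, so their dependences are spanned by one from each square.

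**Theorem 11.** *Let $\mathcal F\ne\{0\}$ be a face of type $N\in\{1,2\}$. There is $\bar r>0$, depending only on $A,B,\mathcal F,\delta$, with the following property. For all admissible $\sigma,\gamma,\bar\mu$ and every $\mu_0\in(0,\bar r]$, there are a $C^\infty$ diffeomorphism $F$, a map $G$ with $G-F$ constant, and an admissible starting point with first component $\mu_0$, such that*

(i) *$F(x^*)$ lies in the relative interior of $\mathcal F$, and $x^*$ has a strictly complementary multiplier;*

(ii) *every $H'(z^k)$ is nonsingular;*

(iii) *for some $c,C>0$ and all $k\ge1$,*

$$\|x^k-x^*\|\ge ce^{-C\sqrt k}\quad\text{if }N=1,\qquad\|x^k-x^*\|\ge ck^{-3/4}\quad\text{if }N=2. \tag{16}$$

Here $G\circ F^{-1}$ is a translation, so Assumption 3 holds. By (ii), the least-norm rule is never used. If $\bar\mu\le\bar r$, we may take $\mu_0=\bar\mu$, and the run is then exactly a run of the algorithm in [1].

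Theorems 10 and 11 together give the following classification.

**Corollary 12.** *Let $\mathcal F$ be a nonzero face of a minimally described cone. Consider the problems that satisfy Assumption 3, have locally Lipschitz derivatives, and have $F(x^*)$ in the relative interior of $\mathcal F$. If $\mathcal F$ is simple, every run of Algorithm 6 on these problems converges Q-quadratically. Otherwise, there is a run in which $\{x^k\}$ does not converge R-linearly.*

The construction rests on one observation. The Newton multiplier depends on the ratios of the numbers $A_iF(x^k)$, however small those numbers are. A perturbation of $F$ that vanishes to infinite order at $x^*$ can therefore steer the multipliers so that long steps are always rejected.

We may assume that $B$ is absent. Indeed, an example on $\ker B$ extends to $R^n$ by letting $F$ and $G$ act as the identity on $(\ker B)^\perp$. Start with $x^0\in\ker B$, and choose $\nu^0$ so that the last block of $H(z^0)$ lies in $\ker B$. The additional equations are linear and hold at every trial point.

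Fix a unit vector $\bar u$ in the relative interior of $\mathcal F$. Let $\mathcal V=\operatorname{span}\{A_i^T\mid i\in I\}$, so that $\bar u\perp\mathcal V$. Enlarge $J$ within $I$, without creating new dependences, until its rows span $\mathcal V$.

We call the support of $\omega^j$ a *block*. When discussing one block, we omit $j$ and label four of its indices $1,2,3,4$ so that $\omega_1,\omega_3>0>\omega_2,\omega_4$. With $L\ge2$ chosen below, put

$$(b_1,b_2,b_3,b_4)=(0,1,-1,L),\qquad\lambda_i^*=-\omega_ib_i\quad(i=1,\dots,4).$$

Put $\lambda_i^*=1+\sum_j|\omega_i^j|$ at the remaining indices of $J$, and $\lambda_i^*=0$ outside $J$. Define

$$\lambda(\ell)=\lambda^*+\sum_j\ell^j\omega^j\quad(\ell\in R^N),\qquad\bar\ell=\min\{2\delta,\sqrt\delta\}\in(\delta,1).$$

For $\ell\in[0,\bar\ell]^N$, the entries of $\lambda(\ell)$ on $J$ are bounded below by a positive constant, except for the entry $\lambda_1(\ell)=\omega_1\ell$ of each block.

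For $\xi\in[0,1]$, let $\bar b(\xi,\ell)$ be the weighted mean of $b_2,b_3,b_4$ with weights

$$\xi^2/\lambda_2(\ell)^2,\qquad(1-\xi)^2/\lambda_3(\ell)^2,\qquad1/\lambda_4(\ell)^2.$$

The last weight is $O(L^{-2})$, so $\bar b(0,\ell)\to-1$ uniformly as $L\to\infty$. Also $\bar b(1,\ell)>1$. We can therefore fix $L$, and then $\eta_0>0$, so that in every block

$$\bar b(0,\ell)\le-\tfrac34,\quad\bar b(1,\ell)\ge1+2\eta_0\quad(0\le\ell\le\bar\ell),\qquad\delta(1+\eta_0)<\bar\ell. \tag{17}$$

**Definition 13.** Let $\Gamma,r_0>0$, $\tau_k\in\{\delta,\delta^2,\dots\}$, and $\ell_k\in[0,\bar\ell]^N$. Define $r_k$ and $\hat\ell_k$ by

$$r_{k+1}=(1-\tau_k)r_k,\qquad\ell_{k+1}=(1-\tau_k)\ell_k+\tau_k\hat\ell_k.$$

These data form a *$\Gamma$-schedule* if $r_k\to0$, every $\hat\ell_k$ lies in $[-1/2,1+\eta_0]^N$, and for each $k$ some block satisfies one of the following:

(a) $\ell_k-\hat\ell_k\ge\delta/2$, $\ \ell_{k+1}\le(1-\sqrt\delta)\ell_k$, and $\tau_k\ge\Gamma r_k^{4/3}$;

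(b) $\tau_k=\delta$ and $\hat\ell_k=1+\eta_0$.

**Proposition 14.** *There are $\Gamma,\bar r>0$, depending only on $A,\mathcal F,\delta$, such that every $\Gamma$-schedule with $r_0\le\bar r$ is realized in the following sense. There are a $C^\infty$ diffeomorphism $F$, a map $G$ with $G-F$ constant, and an admissible $z^0$ with $\mu_0=r_0$, such that Theorem 11(i) and (ii) hold, Algorithm 6 selects the steps $\tau_k$, and $\|x^k-x^*\|\ge r_k$.*

*Proof.* The constants in this proof do not depend on $k$, $\Gamma$, the schedule, or $\sigma,\gamma,\bar\mu$. We take $\bar r$ small in terms of them.

*Step 1: steering the multipliers.* Let $H_0$ be the map (5) for the affine data

$$F_0(u)=u,\qquad G_0(u)=u-\bar u+A^T\lambda^*.$$

We construct points $(\mu_k,u^k,\lambda^k)$ with $u^k=(1+r_k)\bar u+v^k$ and $v^k\in\mathcal V$. Hats denote their Newton points for $H_0$. The vectors $v^k$ are ours to choose, while

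$$(\mu_{k+1},\lambda^{k+1})=(1-\tau_k)(\mu_k,\lambda^k)+\tau_k(\hat\mu_k,\hat\lambda^k). \tag{18}$$

We maintain the conditions

$$r_k\le\mu_k\le2r_k,\qquad\|\lambda^k-\lambda(\ell_k)\|\le2r_k, \tag{19}$$

$$\lambda_1^k=\mu_k+\omega_1\ell_k\ \text{ in each block},\qquad0\le\lambda_i^k<\mu_k\ \ (i\in I\setminus J),\qquad\lambda_i^k=0\ \ (i\notin I). \tag{20}$$

They imply $\lambda_i^k\ge\mu_k$ for all $i\in J$. To start, put $\mu_0=r_0$, and obtain $\lambda^0$ from $\lambda(\ell_0)$ by adding $\mu_0$ at index 1 of each block.

Suppose that $\mu=\mu_k$ and $\lambda=\lambda^k$ are given, and write $r=r_k$. For $\xi\in[0,1]^N$ and $\zeta>0$, define $v\in\mathcal V$ by

$$\omega_2A_2v=\zeta\xi,\qquad\omega_3A_3v=\zeta(1-\xi),\qquad\omega_4A_4v=-\zeta$$

in each block, and $A_iv=0$ at all other $i\in J$. The prescribed values are orthogonal to every $\omega^j$, so $v$ exists and is unique. Below, $\zeta$ is small, depending on $k$, and all limits as $\zeta\to0$ are uniform in $\xi$. At the resulting point $\|H_0\|^2=O(r^2)$, so $\hat\mu=O(r^2)$ by (10).

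The Jacobian of $H_0$ is nonsingular there. To see this, note that a kernel vector satisfies $\Delta\mu=0$, $\Delta u=A^T\Delta\lambda$, and $p_iA_i\Delta u+q_i\Delta\lambda_i=0$. Hence $\|\Delta u\|^2=\sum_i\Delta\lambda_iA_i\Delta u\le0$, so $A^T\Delta\lambda=0$ and $q_i\Delta\lambda_i=0$. We have $q_i>0$ outside $J$ and at index 4 of each block. Therefore $\Delta\lambda=0$. It follows that the Newton point is continuous in $\xi$, and Theorem 7 shows that it is bounded.

We now read off (9). For $i\notin I$ we have $p_i=\psi_i=0$, so $\hat\lambda_i=0$. Hence

$$\hat v:=\hat u-\bar u=A^T(\hat\lambda-\lambda^*)\in\mathcal V.$$

For $i\in J$ we have $\psi_i=0$, and so

$$A_i\hat v=-D_i\hat\lambda_i,\qquad D_i=\frac{q_i}{p_i}=(1+o(1))\frac{(A_iv)^2}{2\lambda_i^2}. \tag{21}$$

In particular, $\hat v\to0$ as $\zeta\to0$. For $i\in I\setminus J$ it follows that $\hat\lambda_i=\hat\mu(1+\lambda_i/\mu)/2+o(1)$. Since $\hat\mu\ge\mu-1+e^{-\mu}>0$, we get $0<\hat\lambda_i<\hat\mu$ for small $\zeta$. Consequently $\sum_{i\in J}(\hat\lambda_i-\lambda_i^*)A_i^T=O(r^2)$, and thus

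$$\hat\lambda=\lambda(y)+O(r^2),\qquad\text{where }y=(\hat\lambda_1-\hat\mu)/\omega_1\text{ in each block}. \tag{22}$$

Insert (21) and (22) into the identity $\sum_i\omega_iA_i\hat v=0$. This gives

$$\sum_{i=2}^4\omega_i^2D_i\big(y-b_i+O(r^2)\big)=0.$$

By (19), $y=\bar b(\xi,\ell_k)+O(r)+o(1)$ in each block. By (17), $y^j<-1/2$ when $\xi^j=0$, and $y^j>1+\eta_0$ when $\xi^j=1$. The Poincaré-Miranda theorem (the intermediate value theorem if $N=1$) therefore provides $\xi$ with $y=\hat\ell_k$.

Let $v^k$ be the corresponding $v$, with $\zeta$ so small that

$$\|v^k\|+\|\hat v^k\|\le\iota_k:=2^{-k}\min_{l\le k}(\tau_lr_l)^{k+2}. \tag{23}$$

Now (18) preserves (20). The quantities $\mu_k/r_k$ and $(\lambda^k-\lambda(\ell_k))/r_k$ change by $O(\tau_kr_k)$ in one step, and the first does not decrease. Initially they have norms $1$ and $\sqrt N\le\sqrt2$. Since $\sum_k\tau_kr_k=r_0$, condition (19) is preserved as well.

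*Step 2: interpolating the data.* Put $g^k=v^{k+1}-(1-\tau_k)v^k-\tau_k\hat v^k$. Then $\|g^k\|\le2\iota_k$ and $\iota_{k+1}\le\iota_k/2$. Let $\chi:R\to[0,1]$ be $C^\infty$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$h(r)=-\sum_{k\ge0}\chi\Big(\frac{r-r_{k+1}}{\tau_kr_k}\Big)g^k\in\mathcal V.$$

By (23), this series and all its derivatives converge uniformly. So $h$ is $C^\infty$, and

$$h(0)=0,\quad h'(r_k)=0,\quad h(r_{k+1})-h(r_k)=g^k,\quad\|h(r)-h(r_k)\|\le4\iota_k\ \ (0\le r\le r_k).$$

Set

$$F(x)=x+h(\bar u^Tx-1),\qquad G=G_0\circ F.$$

Since $h\perp\bar u$, the map $F$ has the smooth inverse $u\mapsto u-h(\bar u^Tu-1)$. The solution is $x^*=\bar u=F(x^*)$. For $\ell\in(0,\bar\ell]^N$, the multiplier $\lambda(\ell)$ is positive on $J$. The rows in $J$ span $\mathcal V$, so a small perturbation gives a multiplier that is positive on $I$. This proves Theorem 11(i).

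Let $x^k=F^{-1}(u^k)$ and $z^k=(\mu_k,x^k,\lambda^k)$. Then $\bar u^T(x^k-x^*)=r_k$ and $r_k\le\varepsilon_k\le Cr_k$. The point $z^0$ is admissible because $\rho_0\bar\mu\le\theta_0\le r_0$. Since $F'(x^k)$ is the identity, $H$ has the same Jacobian and Newton direction at $z^k$ as $H_0$ has at $(\mu_k,u^k,\lambda^k)$. Moreover,

$$F(x^k+\tau\Delta x^k)=(1-\tau)u^k+\tau\hat u^k+h((1-\tau)r_k)-h(r_k). \tag{24}$$

At $\tau=\tau_k$ this equals $u^{k+1}$. Thus $z^{k+1}=z^k+\tau_k\Delta z^k$, and it remains to show that the line search selects $\tau_k$.

*Step 3: the line search.* Let $\tau_k\le\tau\le1$, and let $\mu(\tau),\lambda_i(\tau)$ denote components of $z^k+\tau\Delta z^k$. By (23) and (24), $A_iF=O(\iota_k)=O(\tau r_k^2)$ for $i\in I$, both at $z^k$ and at the trial point.

Apart from the $\phi$-components indexed by $J$, each component of $H$ at the trial point equals $1-\tau$ times its value at $z^k$, up to $O(\tau r_k^2)$. For the first component this follows from Taylor's formula, and for the last block from (24). For $i\in I\setminus J$ it follows from homogeneity and Lipschitz continuity of $\phi$, because $\hat\mu_k$ and $\hat\lambda_i^k$ are $O(r_k^2)$. The components with $i\notin I$ vanish.

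The components indexed by $J$ are $O(\iota_k)$ at $z^k$. Therefore

$$\varepsilon(z^k+\tau\Delta z^k)=\sqrt{(1-\tau)^2\theta_k+W(\tau)}+O(\tau r_k^2),\qquad W(\tau)=\sum_{i\in J}\phi(\mu(\tau),0,\lambda_i(\tau))^2. \tag{25}$$

We have $W(\tau_k)=0$, because $\lambda_i^{k+1}\ge\mu_{k+1}$ on $J$. As $\tau_k\le\delta$, (25) gives $\theta_{k+1}\le(1-\tau_k)\theta_k$. So $\tau_k$ satisfies (8).

If $W(\tau)\ge4\tau\theta_k$, the square root in (25) is at least $(1+\tau)\varepsilon_k$, and $\tau$ is rejected. We check this inequality for every $\tau\in[\tau_k/\delta,1]$.

In case (b), only $\tau=1$ occurs. There $\hat\lambda_2^k=-|\omega_2|\eta_0+O(r_k^2)$, so $W(1)\ge c\ge4\theta_k$.

In case (a), $\tau_k(\ell_k-\hat\ell_k)\ge\sqrt\delta\,\ell_k$, so $\ell_k\le\sqrt\delta\,\tau(\ell_k-\hat\ell_k)$. Hence

$$w:=\mu(\tau)-\lambda_1(\tau)=\omega_1\big(\tau(\ell_k-\hat\ell_k)-\ell_k\big)\ge\tfrac12\omega_1\delta(1-\sqrt\delta)\,\tau.$$

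By (3), $|\phi(\mu,0,\mu-w)|$ equals $w^2/(2\mu)$ if $0\le w\le2\mu$, and is at least $w$ if $w\ge2\mu$. Using $\mu(\tau)\le2r_k$ and $\tau\ge\Gamma r_k^{4/3}$, we get

$$W(\tau)\ge c\min\{\tau^4/r_k^2,\ \tau^2\}\ge c\,\tau r_k^2\min\{\Gamma^3,\Gamma\}.$$

This is at least $4\tau\theta_k$ if $\Gamma$ is large. □

*Proof of Theorem 11.* By Proposition 14, it suffices to find schedules in which $r_k$ decreases slowly. We take $r_0=\mu_0$ and decrease $\bar r$ as needed.

Let $N=2$. Take for $\tau_k$ the smallest power of $\delta$ that is at least $\Gamma r_k^{4/3}$. Then $\tau_k\le\delta$, the sequence $\tau_k$ is nonincreasing, and $r_k\to0$. Put

$$\ell_k=(\tau_k/2,\,0)\ \text{ for even }k,\qquad\ell_k=(0,\,\tau_k/2)\ \text{ for odd }k.$$

The block with $\ell_k=\tau_k/2$ has $\ell_{k+1}=0$ and $\hat\ell_k=\ell_k-1/2$, so it satisfies (a). The other block has $\hat\ell_k=\tau_{k+1}/(2\tau_k)\in(0,1/2]$. Thus we have a $\Gamma$-schedule. Since $\tau_k\le\Gamma r_k^{4/3}/\delta$,

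$$r_{k+1}^{-4/3}-r_k^{-4/3}=r_k^{-4/3}\big((1-\tau_k)^{-4/3}-1\big)\le C.$$

Hence $r_k\ge ck^{-3/4}$.

Let $N=1$, and start with $\ell_0=\delta$. If $\ell_k\ge r_k$, put $\ell_{k+1}=(1-\sqrt\delta)\ell_k$, and let $\tau_k$ be the smallest element of $\{\delta,\delta^2,\dots\}$ with

$$\sqrt\delta\,\ell_k/\tau_k\le\ell_k+\tfrac12.$$

The value $\delta$ qualifies, because $\ell_k(\delta^{-1/2}-1)\le2(\sqrt\delta-\delta)\le1/2$. The left side of the display equals $\ell_k-\hat\ell_k$, and by minimality it exceeds $\delta/2$. It follows that $\hat\ell_k\ge-1/2$ and

$$\Gamma r_k^{4/3}\le\sqrt\delta\,\ell_k/2\le\tau_k\le2\ell_k/\sqrt\delta.$$

So (a) holds.

If $\ell_k<r_k$, make a *reset*, meaning a step of kind (b). By (17), it gives $\ell_{k+1}\in[\delta,\bar\ell]$.

Between resets, $\ell_k$ decreases geometrically. The steps there are at most $\delta$ and have sum at most $2/\delta$, so $r_k$ stays above a fixed fraction of its value at the start of the stretch. Hence every stretch ends, there are infinitely many resets, and $r_k\to0$.

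After the $m$th reset, $\ell_k$ must fall from at least $\delta$ to below $r_0(1-\delta)^m$. This takes at least $cm$ steps. So the first $k$ steps contain $O(\sqrt k)$ resets. Each stretch, together with its reset, multiplies $r_k$ by at least a fixed positive number. Thus $r_k\ge r_0e^{-C\sqrt k}$. □

## 6. Conclusion

For strongly monotone problems with locally Lipschitz derivatives, the method of [1] with the least-norm rule converges on every polyhedral cone, and its worst-case error has exact order $k^{-3/4}$. The exponent reflects the shape of the smoothing function. Entering the smoothing disk to depth $\tau$ creates a residual of order $\tau^2/\mu$, while the line search tolerates one of order $\sqrt\tau\,\|H\|$. On the nonzero faces of a minimally described cone, superlinear convergence is guaranteed precisely for the simple ones.

The slow examples need a nonlinear $F$, a special starting point, and $F(x^*)\ne0$. We have not determined the worst-case rate for affine data, for solutions at the apex of a pointed cone, or for nonsimple faces that are not of type 2.

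## References

[1] F. Ma, G. Sheng, and Y. Yin, "A superlinearly convergent method for the generalized complementarity problem over a polyhedral cone," *Journal of Applied Mathematics*, vol. 2013, Article ID 671402, 2013.

[2] A. Fischer, "A special Newton-type optimization method," *Optimization*, vol. 24, pp. 269–284, 1992.

[3] C. Ma and X. Chen, "The convergence of a one-step smoothing Newton method for $P_0$-NCP based on a new smoothing NCP-function," *Journal of Computational and Applied Mathematics*, vol. 216, pp. 1–13, 2008.

[4] L. Qi, D. Sun, and G. Zhou, "A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities," *Mathematical Programming*, vol. 87, pp. 1–35, 2000.

[5] D. Ralph and S. J. Wright, "Superlinear convergence of an interior-point method despite dependent constraints," *Mathematics of Operations Research*, vol. 25, pp. 179–194, 2000.

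[6] F. Facchinei, A. Fischer, and M. Herrich, "An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions," *Mathematical Programming*, vol. 146, pp. 1–36, 2014.

[7] R. Behling, A. Fischer, K. Schönefeld, and N. Strasdat, "A special complementarity function revisited," *Optimization*, vol. 68, pp. 65–79, 2019.

[8] A. Fischer and N. Strasdat, "An extended convergence framework applied to complementarity systems with degenerate and nonisolated solutions," *Pure and Applied Functional Analysis*, vol. 8, 2023.

[9] C. Ding, F. Feng, and X. Li, "Semismooth Newton methods for degenerate polyhedral projection," arXiv:2607.12551, 2026.

[10] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, 2014.

[11] I. I. Dikin, "On the speed of an iterative process," *Upravlyaemye Sistemy*, vol. 12, pp. 54–60, 1974.

[12] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and Its Applications*, vol. 112, pp. 189–193, 1989.

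[13] M. J. Todd, "A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Operations Research*, vol. 38, pp. 1006–1018, 1990.

[14] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, pp. 2833–2852, 2010.

[15] P. Tseng, "Growth behavior of a class of merit functions for the nonlinear complementarity problem," *Journal of Optimization Theory and Applications*, vol. 89, pp. 17–37, 1996.

[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[17] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.
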